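# On the Coercivity of Convex Vector Optimization Problems with Nonpolyhedral Cones and Copies of $c_0$

Claude

*Autonomous unpublished manuscript*

**Abstract** Gutiérrez and López introduced zero-coercivity for vector valued functions. For polyhedral ordering cones, and under compactness assumptions, they showed that a lower semicontinuous cone-convex function is zero-coercive as soon as all its linear scalarizations are. We determine how far this criterion extends. Fix a Banach decision space $X$ and any nonpolyhedral solid closed convex cone in a finite dimensional image space. The criterion holds for all proper lower semicontinuous cone-convex functions iff $X$ contains no copy of $c_0$. It holds for all finite-valued continuous cone-convex functions iff $X$ contains no complemented copy of $c_0$. In the counterexamples, the set of weak efficient solutions is unbounded. For continuous cone-convex functions bounded above on the unit ball of a space of cotype $p$, we also show that the radius $r$ of a scalarized level set can jump at most to order $1+r^p$ when the weight is perturbed. This order is attained in $\ell_p$, $2\le p<\infty$.

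**Keywords** Vector optimization · Weak efficient solution · Zero-coercivity · Linear scalarization · Nonpolyhedral cone · Copy of $c_0$ · Cotype

**Mathematics Subject Classification** 90C29 · 90C25 · 49J27 · 46B03

## 1 Introduction

The purpose of this paper is to decide when the coercivity of a convex vector optimization problem can be checked one linear scalarization at a time. We use the zero-coercivity notion of Gutiérrez and López [1]. It means that the normalized linear scalarizations of the objective function tend to infinity *uniformly* in the weight, and it implies that the set of weak efficient solutions is bounded. The question is whether this uniformity is automatic.

Criteria of this type go back to Deng [2] and to Huang and Yang [3] for finite dimensional convex problems. General ordering cones were treated in finite dimensions by Flores-Bazán and Vera [4], and nonconvex Pareto problems were recently considered in [5]. Infinite dimensional decision spaces were studied in [6,7]. The result closest to ours is [1, Theorem 4.1]. It derives the zero-coercivity of a lower semicontinuous cone-convex function from that of its scalarizations under three hypotheses: the cone is polyhedral, the unit ball is sequentially compact for some topology $\sigma$, and certain $\sigma$-convergent sequences of unit vectors converge in norm.

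For a polyhedral cone only finitely many weights matter. For other cones, such as the Lorentz cone in $\mathbb R^3$, estimates that hold for each weight need not be uniform. This phenomenon is known for the semicontinuity of convex functions [8] and for the boundedness of sets with respect to a cone (see Goossens' example, reproduced in [9, Example 2.7]). To the best of our knowledge, the exact range of the coercivity criterion has not been determined.

We show that, for a Banach decision space $X$ and a nonpolyhedral cone in a finite dimensional image space, the answer depends only on $X$:

- For proper lower semicontinuous cone-convex functions, the criterion is valid iff $X$ contains no copy of $c_0$.
- For finite-valued continuous cone-convex functions, it is valid iff $X$ contains no complemented copy of $c_0$.

Thus, for continuous cone-convex functions, it is valid in Hilbert spaces, $L^1[0,1]$ and $L^\infty[0,1]$, and it fails in $C[0,1]$. We also prove that, in the setting of [1] with a finite dimensional image space, both the polyhedrality and the norm convergence hypotheses can be removed. Finally, we give a quantitative version with a matching lower bound.

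Our approach is to convert a failure of uniformity into a sequence of unit vectors whose finite sums are bounded. We then apply the classical theorems of Bessaga and Pełczyński [10] and Sobczyk [11]. Two further known ideas are used. The first is the link between unbounded convex functions and weak\* null sequences, with the associated series constructions (see Borwein, Fitzpatrick and Vanderwerff [12]). The second is the criterion of Schlumprecht and Emmanuele for complemented copies of $c_0$ (see [13,14]).

The paper is organized in the following way. Section 2 contains the notation and the quoted results. In Section 3, we give conditions under which the coercivity of a scalarization is stable with respect to the weight. In Section 4, we construct the counterexamples and obtain the two characterizations. Section 5 deals with the quantitative bounds, and Section 6 presents the conclusions.

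## 2 Preliminaries

We work in the framework of [1]. Let $X$ be a real normed space with closed unit ball $\mathbb B$ and norm topology $s$. By $\sigma$ we denote a Hausdorff vector topology on $X$ that is coarser than or equal to $s$.

Let $Y$ be a Hausdorff real locally convex space and let $P\neq Y$ be a closed convex cone with nonempty interior. We write $y\le z$ if $z-y\in P$ and $y\prec z$ if $z-y\in\operatorname{int}P$. We set $\overline Y:=Y\cup\{+\infty_P\}$, where $+\infty_P$ is a greatest element and $y\prec+\infty_P$ for all $y\in Y$.

We consider the problem
$$\min\nolimits_P\{F(x):x\in X\},\tag{$\mathcal P$}$$
where $F:X\to\overline Y$ is proper, i.e., $\operatorname{dom}F:=F^{-1}(Y)\ne\emptyset$. A point $\bar x$ is a weak efficient solution, written $\bar x\in\mathrm{WE}(F,X)$, if no $x\in X$ satisfies $F(x)\prec F(\bar x)$.

The function $F$ is *$P$-convex* if $F(\lambda x+(1-\lambda)z)\le\lambda F(x)+(1-\lambda)F(z)$ for all $x,z\in\operatorname{dom}F$ and $\lambda\in(0,1)$. It is *sequentially $\sigma$-lsc* if all the colevel sets
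$$\operatorname{colev}_yF:=\{x\in X:y\not\prec F(x)\},\qquad y\in Y,$$
are sequentially $\sigma$-closed. This implies that $F$ is sequentially $s$-lsc. We denote by $\Gamma(X)$ the class of proper, $P$-convex and sequentially $s$-lsc functions $F:X\to\overline Y$. It contains every continuous $P$-convex function on a nonempty closed convex set, extended by $+\infty_P$.

Fix $q\in\operatorname{int}P$ and let $P^+$ be the positive polar cone of $P$. The set of weights
$$K:=\{\xi\in P^+:\xi(q)=1\}$$
is convex and weak\* compact, and $y\in P$ iff $\xi(y)\ge0$ for all $\xi\in K$. The cone $P$ is *polyhedral* if $K$ is the convex hull of a finite set. On the linear span of $K$ we use the norm
$$\|\eta\|_q:=\sup\{\eta(y):-q\le y\le q\}.$$
If $\dim Y<\infty$, then $K$ is compact in this norm.

Given $F$, we write
$$f_\xi:=\xi\circ F\quad(\xi\in K),\qquad g:=\sup_{\xi\in K}f_\xi,$$
with value $+\infty$ outside $\operatorname{dom}F$. All these functions are finite on $\operatorname{dom}F$. In the notation of [1], $g=\varphi^q\circ F$ and $\inf_{\xi\in K}f_\xi=\psi^q\circ F$.

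A scalar function is zero-coercive if it tends to $+\infty$ as $\|x\|\to+\infty$.

**Definition 2.1** A function $F:X\to\overline Y$ is said to be

(a) *zero-coercive* [1] if for each $y\in Y$ one has $y\prec F(x)$ whenever $\|x\|$ is large enough;

(b) *scalarly coercive* if $f_\xi$ is zero-coercive for each $\xi\in K$.

The next facts are taken from [1, Theorem 4.1(i) and Proposition 4.5].

**Proposition 2.1** *Let $F$ be proper.*

(a) *$F$ is zero-coercive iff its colevel sets are bounded iff $\inf_{\xi\in K}f_\xi$ is zero-coercive.*

(b) $\bigcup_{\xi\in K}\operatorname{argmin}_Xf_\xi\subset\mathrm{WE}(F,X)=\bigcap_{x\in\operatorname{dom}F}\operatorname{colev}_{F(x)}F$.

Hence a zero-coercive function is scalarly coercive and has a bounded set of weak efficient solutions.

By a *copy of $c_0$* we mean a closed subspace isomorphic to $c_0$. The unit vectors of a sequence space are denoted by $e^n$. We need two classical results (see [10,11] and [15, Chap. 2]).

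**Proposition 2.2** (a) *A noncompact bounded linear operator from $c_0$ into a Banach space is an isomorphic embedding on some copy of $c_0$ contained in $c_0$.*

(b) *Every copy of $c_0$ in a separable Banach space is complemented.*

The following condition is used in [1].

**Assumption $(\mathrm H_\sigma)$:** *The ball $\mathbb B$ is sequentially $\sigma$-compact.*

Under this assumption, closed balls are sequentially $\sigma$-closed. It follows that $X$ is complete, since a Cauchy sequence converges in norm to the $\sigma$-limit of any of its $\sigma$-convergent subsequences.

**Lemma 2.1** *Let $F$ be proper, $P$-convex and sequentially $\sigma$-lsc.*

(a) *The functions $f_\xi$, $\xi\in K$, and $g$ are convex and sequentially $\sigma$-lsc.*

(b) *If $A\subset X$ is bounded and $g$ is bounded above on $A$, then there exists $C_A>0$ such that*
$$|f_\xi(x)-f_\eta(x)|\le C_A\|\xi-\eta\|_q,\qquad\forall x\in A,\ \forall\xi,\eta\in K.$$

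*Proof* (a) Convexity is clear. Let $x^k\xrightarrow{\sigma}x$ and let $r<f_\xi(x)$ be real. There exists $y\prec F(x)$ with $\xi(y)=r$: take $y=F(x)-(f_\xi(x)-r)q$ if $x\in\operatorname{dom}F$, and $y=rq$ otherwise. As $x\notin\operatorname{colev}_yF$, we have $y\prec F(x^k)$ eventually, and then $f_\xi(x^k)\ge r$. Thus $f_\xi$ is sequentially $\sigma$-lsc, and so is the supremum $g$.

(b) Fix $x^0\in\operatorname{dom}F$. The set $\operatorname{colev}_{F(x^0)-q}F$ is norm closed and does not contain $x^0$. Hence there is $r>0$ such that $f_\xi\ge f_\xi(x^0)-1$ on $x^0+r\mathbb B$, for all $\xi\in K$. By convexity,
$$f_\xi(x)\ge\min_{\eta\in K}f_\eta(x^0)-1-\|x-x^0\|/r,\qquad\forall x\in X,\ \forall\xi\in K.$$
Therefore there is $C_A>0$ with $|f_\xi|\le C_A$ on $A$ for all $\xi\in K$. This means that $-C_Aq\le F(x)\le C_Aq$ for $x\in A$, and the result follows from the definition of $\|\cdot\|_q$. □

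## 3 Stability of coercive scalarizations

In this section $X$ is a Banach space, $F\in\Gamma(X)$, $\xi\in K$ is fixed and $f:=f_\xi$. The space $Y$ is arbitrary. We study the sequences that prevent uniform coercivity near $\xi$.

**Definition 3.1** A sequence $((\xi_m,x^m))\subset K\times X$ is said to *escape at $\xi$* if
$$\|\xi_m-\xi\|_q\to0,\qquad\|x^m\|\to+\infty,\qquad\alpha:=\sup_mf_{\xi_m}(x^m)<+\infty.$$

For such a sequence we write $f_m:=f_{\xi_m}$. The property is preserved by taking subsequences. It is also preserved by translations, that is, by replacing $F$ with $F(v+\cdot)$ and $x^m$ with $x^m-v$. By Lemma 2.1(b),
$$f(z^m)-f_m(z^m)\to0\quad\text{whenever }(z^m)\text{ is bounded and }\sup_mg(z^m)<+\infty.\tag{1}$$

The difficulty is that $g$ need not be bounded on bounded subsets of its domain. The next lemma shows that it suffices to bound $g$ at points where $f$ is small.

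**Lemma 3.1** *Let $((\xi_m,x^m))$ escape at $\xi$, and let $v\in X$ and $\beta\in\mathbb R$ satisfy $f(v)<\beta$. For $t>0$, set*
$$\tau_m:=t/\|x^m\|,\qquad z^m(\tau):=(1-\tau)v+\tau x^m.$$
*Suppose that there exists $M\in\mathbb R$ such that, for all large $m$ and all $\tau\in[0,\tau_m]$,*
$$f(z^m(\tau))<\beta\ \Longrightarrow\ g(z^m(\tau))\le M.\tag{2}$$
*Then $f(z^m(\tau_m))<\beta$ and $g(z^m(\tau_m))\le M$ for all large $m$.*

*Proof* We may assume that $\tau_m\le1$. The points $z^m(\tau)$ with $\tau\in[0,\tau_m]$ form a bounded subset of $\operatorname{dom}F$. Let $A$ be the set of those at which $g\le M+1$. If $\tau\in[0,\tau_m]$ and $z^m(\tau)\in A$, then convexity and Lemma 2.1(b) give
$$f(z^m(\tau))\le f_m(v)+\tau_m(|f_m(v)|+|\alpha|)+C_A\|\xi_m-\xi\|_q.$$
The right-hand side does not depend on $\tau$ and tends to $f(v)<\beta$. So, for large $m$ and all $\tau\in[0,\tau_m]$,
$$g(z^m(\tau))\le M+1\ \Longrightarrow\ f(z^m(\tau))<\beta\ \Longrightarrow\ g(z^m(\tau))\le M.\tag{3}$$

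The function $\tau\mapsto g(z^m(\tau))$ is finite, convex and lower semicontinuous on $[0,\tau_m]$, hence continuous. By (2), its value at $0$ is at most $M$. By (3), it takes no value in $(M,M+1]$. Thus it is at most $M$ on the whole interval, and (3) completes the proof. □

We say that a sequence $(u^j)\subset X$ has *bounded sums* if
$$C:=\sup\Big\{\Big\|\sum_{j\in I}u^j\Big\|:I\subset\mathbb N\text{ finite}\Big\}<+\infty.$$
In this case, by convexity, $\|\sum_j\lambda_ju^j\|\le C$ for every finitely supported $\lambda\in[0,1]^{\mathbb N}$. Consequently, $e^j\mapsto u^j$ defines a bounded linear operator from $c_0$ into $X$.

The following result is the main step of our approach.

**Lemma 3.2** *Let $f$ be zero-coercive and let $((\xi_m,x^m))$ escape at $\xi$. Then, after a translation and passing to a subsequence, $0\in\operatorname{dom}F$ and the unit vectors $u^m:=x^m/\|x^m\|$ have bounded sums.*

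*Proof* Take a real $\beta>\inf f$ and let $S:=\operatorname{cl}\{x:f(x)<\beta\}$. As $f$ is lower semicontinuous, $S\subset\operatorname{dom}F$. Thus $g$ is finite and lower semicontinuous on the complete metric space $S$. By Baire's theorem, $g$ is bounded above on a nonempty relatively open subset of $S$. This subset contains a point $v$ with $f(v)<\beta$, and we translate so that $v=0$. Then there are $\delta>0$ and $M\in\mathbb R$ with $g\le M$ on $S\cap2\delta\mathbb B$. Lemma 3.1 with $t=2\delta$ yields, after discarding finitely many terms,
$$g(2\delta u^m)\le M,\qquad\forall m.\tag{4}$$

We claim that
$$\limsup_mf(w+\delta u^m)\le f(w)\quad\text{whenever }2w\in\operatorname{dom}F.\tag{5}$$
Indeed, $w\in\operatorname{dom}F$ because $0\in\operatorname{dom}F$. By (4), $g(w+\delta u^m)\le\frac12g(2w)+\frac12M$, so (1) applies to $z^m=w+\delta u^m$. Put $\theta_m:=\delta/\|x^m\|$. For large $m$ we have the convex combination
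$$w+\delta u^m=(1-2\theta_m)w+\theta_m(2w)+\theta_mx^m.$$
Therefore
$$f_m(w+\delta u^m)\le(1-2\theta_m)f_m(w)+\theta_mg(2w)+\theta_m\alpha\longrightarrow f(w),$$
and (5) follows from (1).

We now choose $m_1<m_2<\cdots$ such that $\theta_{m_j}\le2^{-j-1}$ and
$$f(w_I)<\beta\ \text{ for every finite }I\subset\mathbb N,\qquad\text{where }w_I:=\delta\sum_{j\in I}u^{m_j}.\tag{6}$$
Note that $f(w_\emptyset)=f(0)<\beta$. Suppose that $m_1,\dots,m_k$ have been chosen, and let $I\subset\{1,\dots,k\}$. Then $2w_I=\sum_{j\in I}2\theta_{m_j}x^{m_j}$ lies in the convex hull of $0,x^{m_1},\dots,x^{m_k}$, hence in $\operatorname{dom}F$. By (5), applied to these finitely many points $w_I$, every sufficiently large index can be taken as $m_{k+1}$.

Since $\{x:f(x)<\beta\}$ is bounded, the conclusion follows from (6). □

To deal with assumption $(\mathrm H_\sigma)$, we need to sum such sequences in the topology $\sigma$. Let $Q:=[0,1]^{\mathbb N}$ be endowed with the product topology, which is compact and metrizable.

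**Lemma 3.3** *If $(\mathrm H_\sigma)$ holds and $(u^j)$ has bounded sums, then the series $\Phi(\lambda):=\sum_j\lambda_ju^j$ is $\sigma$-convergent for each $\lambda\in Q$, and $\Phi:Q\to(X,\sigma)$ is continuous.*

*Proof* Let $D_n$ be the set of finite sums $\sum_{j\ge n}\lambda_ju^j$ with $\lambda_j\in[0,1]$. These sets decrease with $n$, and $D_1\subset C\mathbb B$.

We claim that each $\sigma$-neighborhood $U$ of $0$ contains some $D_n$. Otherwise, there are vectors $w^k\in D_1\setminus U$ whose coefficient sequences have pairwise disjoint supports. By $(\mathrm H_\sigma)$ we may assume that $w^k\xrightarrow{\sigma}w$, and $w\neq0$ because $w^k\notin U$. For $k_1<\dots<k_N$ we have $w^{k_1}+\dots+w^{k_N}\in C\mathbb B$. Let $k_N,\dots,k_1$ tend to infinity successively. As $C\mathbb B$ is sequentially $\sigma$-closed, we obtain $Nw\in C\mathbb B$ for all $N$, a contradiction.

By the claim, the partial sums of the series are $\sigma$-Cauchy. They lie in $C\mathbb B$, so they have a $\sigma$-convergent subsequence and hence converge. The remainder after $n$ terms belongs to the $\sigma$-closure of $D_{n+1}$. Since the closed neighborhoods of $0$ form a base, the convergence is uniform on $Q$. Thus $\Phi$ is continuous. □

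We can now state the stability result.

**Theorem 3.1** *Let $X$ be a Banach space and $F\in\Gamma(X)$. Suppose that one of the following conditions holds:*

(C1) *$X$ contains no copy of $c_0$;*

(C2) *$\operatorname{dom}F=X$ and $X$ contains no complemented copy of $c_0$;*

(C3) *assumption $(\mathrm H_\sigma)$ holds and $F$ is sequentially $\sigma$-lsc.*

*If $\xi\in K$ and $f_\xi$ is zero-coercive, then there exist $\varepsilon,c,R>0$ such that*
$$f_\eta(x)\ge c\|x\|\quad\text{whenever }\eta\in K,\ \|\eta-\xi\|_q<\varepsilon\text{ and }\|x\|\ge R.\tag{7}$$

*Proof* Fix $x^0\in\operatorname{dom}F$. Suppose that, for some $m\ge1$, we have $f_\eta(x)>g(x^0)+1$ whenever $\|\eta-\xi\|_q<1/m$ and $\|x-x^0\|\ge m$. By convexity, $f_\eta(x)\ge f_\eta(x^0)+\|x-x^0\|/m$ for such $\eta$ and $x$. Since $\min_{\eta\in K}f_\eta(x^0)$ is finite, (7) follows.

If there is no such $m$, then some sequence $((\xi_m,x^m))$ escapes at $\xi$. By Lemma 3.2, we may assume that $0\in\operatorname{dom}F$ and that the vectors $u^m=x^m/\|x^m\|$ have bounded sums. Let $T:c_0\to X$ be the operator with $Te^m=u^m$. Put $\beta:=f(0)+1$, choose $\rho>0$ such that
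$$\{x:f(x)<\beta\}\subset\rho\mathbb B,\tag{8}$$
and fix $t>2\rho$. We derive a contradiction under each of the three conditions.

(C1): The sequence $(e^m)$ is weakly null and $\|Te^m\|=1$, so $T$ is not compact. By Proposition 2.2(a), $X$ contains a copy of $c_0$, a contradiction.

(C2): We first prove that $g(tu^m)\to+\infty$. For large $m$, convexity gives
$$f_m(tu^m)\le\Big(1-\frac t{\|x^m\|}\Big)f_m(0)+\frac{t\alpha}{\|x^m\|}\longrightarrow f(0).$$
If $g(tu^m)$ were bounded above along a subsequence, then (1) would give $f(tu^m)<\beta$ for some $m$, contrary to (8).

The rest of this case follows the arguments of [12–14]. The function $g$ is finite, convex and lower semicontinuous on a Banach space, so it is continuous and subdifferentiable. Take $x_m^*\in\partial g(tu^m)$ and put $\gamma_m:=x^*_m(tu^m)$. Then
$$x_m^*(x)\le g(x)-g(tu^m)+\gamma_m,\qquad\forall x\in X.$$
Taking $x=0$ shows that $\gamma_m\to+\infty$, and we may assume that all $\gamma_m>0$. It also follows that $\limsup_mx^*_m(x)/\gamma_m\le1$ for every $x$. Applying this to all real multiples of $x$, we obtain $x_m^*(x)/\gamma_m\to0$.

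By the uniform boundedness principle, $Lx:=(x_m^*(x)/\gamma_m)_m$ defines a bounded operator $L:X\to c_0$. As $\|LTe^m\|\ge1/t$, the operator $LT$ is not compact. By Proposition 2.2, it is an isomorphic embedding on a copy $E$ of $c_0$, and there is a bounded projection $\Pi$ from $c_0$ onto $LT(E)$. Then $T(E)$ is a copy of $c_0$, and $T(LT|_E)^{-1}\Pi L$ is a bounded projection from $X$ onto $T(E)$, a contradiction.

(C3): Let $\Phi$ be given by Lemma 3.3. Let $A$ be the set of finitely supported $\lambda\in Q$ such that $f(t\Phi(\lambda))<\beta$. It contains $0$. The functions $f(t\Phi(\cdot))$ and $g(t\Phi(\cdot))$ are lower semicontinuous on $Q$. The first one is at most $\beta$ on $\operatorname{cl}A$, so the second one is finite there. By Baire's theorem, there are an open set $V\subset Q$ with $V\cap A\ne\emptyset$ and $M\in\mathbb R$ such that $g(t\Phi(\cdot))\le M$ on $V\cap A$.

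Take $\lambda\in V\cap A$ and $v:=t\Phi(\lambda)$. With the notation of Lemma 3.1, for large $m$ and $\tau\in[0,\tau_m]$ we have
$$z^m(\tau)=t\Phi(\lambda^{m,\tau}),\qquad\lambda^{m,\tau}:=(1-\tau)\lambda+(\tau/\tau_m)e^m.$$
Here $\lambda^{m,\tau}$ is a finitely supported element of $Q$, because $\lambda_m=0$ for large $m$. Moreover, $\lambda^{m,\tau}\to\lambda$ in $Q$ as $m\to\infty$, uniformly in $\tau\in[0,\tau_m]$. Hence $\lambda^{m,\tau}\in V$ for large $m$, and (2) holds.

By Lemma 3.1, the point $z^m(\tau_m)=(1-\tau_m)v+tu^m$ satisfies $f(z^m(\tau_m))<\beta$ for large $m$. Since $\|v\|\le\rho$, its norm is at least $t-\rho>\rho$, contrary to (8). □

**Corollary 3.1** *Let $X$ be a Banach space, $\dim Y<\infty$ and $F\in\Gamma(X)$, and suppose that one of* (C1)–(C3) *holds. Then $F$ is zero-coercive iff it is scalarly coercive. In that case $\mathrm{WE}(F,X)$ is bounded, and under* (C3) *it is nonempty and sequentially $\sigma$-compact.*

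*Proof* Let $F$ be scalarly coercive. The compact set $K$ is covered by finitely many of the neighborhoods in (7), so $\inf_{\xi\in K}f_\xi$ is zero-coercive. The equivalence and the boundedness now follow from Proposition 2.1. Under (C3), each $f_\xi$ has sequentially $\sigma$-compact level sets and attains its minimum. By Proposition 2.1(b), the bounded set $\mathrm{WE}(F,X)$ is nonempty and sequentially $\sigma$-closed, hence sequentially $\sigma$-compact. □

*Remark 3.1* In [1, Theorem 4.1], this equivalence is obtained under (C3) with two more hypotheses: the polyhedrality of $P$ and the norm convergence assumption called (A)-(i) there. Corollary 3.1 removes both for every cone in a finite dimensional space. The argument in [1] passes through the absence of recession directions. That property alone does not imply coercivity, as the scalar function $\sum_nx_n^2/n$ on $\ell_2$ shows.

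## 4 Counterexamples and characterizations

We now prove that conditions (C1) and (C2) are optimal for every nonpolyhedral cone. The general constructions rely on the next lemma. It is based on Choquet's observation that slices form a base of neighborhoods of an extreme point.

**Lemma 4.1** *If $P$ is not polyhedral, then there exist $(a_n)\subset P$ and $(\xi_n)\subset K$ such that*

(a) *$\xi_n(a_n)=0$ for all $n$;*

(b) *for each $\xi\in K$, there is at most one $n$ with $\xi(a_n)<1$.*

*Proof* We use the weak\* topology on $K$. By the Krein–Milman theorem, the set of extreme points of $K$ is infinite, so it has an accumulation point $\zeta\in K$. Put $W_0:=K$. Inductively, choose an extreme point $\eta_n\in W_{n-1}\setminus\{\zeta\}$ and disjoint relatively open sets $U_n\ni\eta_n$ and $W_n\ni\zeta$ contained in $W_{n-1}$. The sets $U_n$ are pairwise disjoint.

By Milman's theorem, the extreme points of the closed convex hull of the compact set $K\setminus U_n$ belong to $K\setminus U_n$. Hence $\eta_n$ is not in this hull. By separation, there exists $y_n\in Y$ with $\xi(y_n)\ge\eta_n(y_n)+1$ for all $\xi\in K\setminus U_n$. Let $\xi_n$ minimize $\xi(y_n)$ over $K$, and put $a_n:=y_n-\xi_n(y_n)q$. Then $a_n\in P$, $\xi_n(a_n)=0$, and $\xi(a_n)\ge1$ for all $\xi\in K\setminus U_n$. □

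**Proposition 4.1** *Let $P$ be nonpolyhedral and let the Banach space $X$ contain a copy $E$ of $c_0$. Then there exists a scalarly coercive $F\in\Gamma(X)$ such that every $f_\xi$ attains its minimum and $\mathrm{WE}(F,X)$ is unbounded. If $E$ is complemented, then $F$ can be chosen finite-valued and continuous.*

*Proof* With the sequences of Lemma 4.1 and $t_+:=\max\{t,0\}$, define $G:c_0\to Y$ by
$$G(x):=\sum_{n\ge1}\big[(|x_n|-1)_+\,a_n+(|x_n|-n)_+\,q\big].$$
Only finitely many terms are nonzero on any ball of radius $1/2$. Thus $G$ is continuous and $P$-convex, $G(c_0)\subset P$ and $G(0)=0$.

Given $\xi\in K$, let $n_0$ be the exceptional index in Lemma 4.1(b), or $n_0=1$ if there is none. Then $\xi(G(x))\ge|x_n|-1$ for $n\ne n_0$, and $\xi(G(x))\ge|x_{n_0}|-n_0$. Hence
$$\xi(G(x))\ge\|x\|_\infty-n_0,\qquad\forall x\in c_0.\tag{9}$$
On the other hand, $\xi_n(G(ne^n))=(n-1)\xi_n(a_n)=0$.

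Let $J:E\to c_0$ be an isomorphism. Put $F:=G\circ J$ on $E$ and $F:=+\infty_P$ elsewhere. If $\Pi$ is a bounded projection from $X$ onto $E$, put instead
$$F(x):=G(J\Pi x)+\|x-\Pi x\|\,q,$$
which is finite-valued and continuous.

In both cases $F\in\Gamma(X)$, and $F$ is scalarly coercive by (9). Each $f_\xi$ has minimum value $0$, attained at the origin. The point $J^{-1}(ne^n)$ minimizes $f_{\xi_n}$, so it is weak efficient. These points form an unbounded sequence. □

We obtain the two main results.

**Theorem 4.1** *Let $X$ be a Banach space, let $\dim Y<\infty$ and let $P$ be nonpolyhedral. The following assertions are equivalent:*

(a) *$X$ contains no copy of $c_0$;*

(b) *every scalarly coercive $F\in\Gamma(X)$ is zero-coercive;*

(c) *$\mathrm{WE}(F,X)$ is bounded for every scalarly coercive $F\in\Gamma(X)$.*

*Proof* Implication (a) ⇒ (b) is Corollary 3.1 under (C1). Implication (b) ⇒ (c) follows from Proposition 2.1, and (c) ⇒ (a) from Proposition 4.1. □

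**Theorem 4.2** *Let $X$ be a Banach space, let $\dim Y<\infty$ and let $P$ be nonpolyhedral. The following assertions are equivalent:*

(a) *$X$ contains no complemented copy of $c_0$;*

(b) *every continuous, $P$-convex and scalarly coercive $F:X\to Y$ is zero-coercive;*

(c) *$\mathrm{WE}(F,X)$ is bounded for every continuous, $P$-convex and scalarly coercive $F:X\to Y$.*

*Proof* Argue as before, using (C2) and the last assertion of Proposition 4.1. □

*Remark 4.1* (a) Reflexive spaces and $L^1[0,1]$ are weakly sequentially complete, so they satisfy Theorem 4.1(a).

(b) For separable spaces, the two characterizations coincide by Proposition 2.2(b). In particular, all the assertions fail in $C[0,1]$.

(c) Dual spaces satisfy Theorem 4.2(a). Indeed, a complemented subspace of a dual space is complemented in its own bidual, and $c_0$ is not complemented in $\ell_\infty$. So, on $\ell_\infty$, the criterion is valid for continuous $P$-convex functions and, by (C3), for sequentially weak\* lsc ones, but it fails in $\Gamma(\ell_\infty)$.

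The next example shows that smoothness and strict convexity do not restore the criterion.

*Example 4.1* Let $X=c_0$, $Y=\mathbb R^2\times\mathbb R$, $P=\{(y,t):t\ge|y|\}$ with the Euclidean norm $|\cdot|$, and $q=(0,1)$. Then $K=\{(w,1):|w|\le1\}$. We use the directions $\omega_n:=(\cos\frac1n,\sin\frac1n)$ of Goossens' example [9, Example 2.7] and put $b_n:=n^3(-\omega_n,1)\in P$. For $\xi=(w,1)\in K$,
$$\xi(b_n)=n^3(1-\langle w,\omega_n\rangle)\to+\infty.$$
Indeed, $1-\langle w,\omega_n\rangle$ has a positive limit unless $w=(1,0)$, in which case it is of order $n^{-2}$. Define
$$F(x):=\sum_{n\ge1}\big[x_n^{2n}\,(b_n+n^{2-4n}q)-2n^{2-2n}x_n\,q\big].$$
The series and all its derivatives converge locally uniformly, so $F$ is $P$-convex and of class $C^\infty$.

Fix $\xi\in K$. We have $\mu:=\inf_n(\xi(b_n)+n^{2-4n})>0$. So $f_\xi$ is strictly convex, and $f_\xi(x)\ge\mu\|x\|^2-\|x\|\sum_n2n^{2-2n}$ for $\|x\|\ge1$. Its unique minimizer is given by
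$$x_n^{2n-1}=\frac{n^{1-2n}}{\xi(b_n)+n^{2-4n}},$$
which belongs to $c_0$ because $0<x_n\le1/n$ for large $n$. For $\xi=(\omega_n,1)$, the $n$-th coordinate of this minimizer equals $n$. Hence $\mathrm{WE}(F,X)$ is unbounded.

Finally, we show that convexity, completeness and the finite dimension of $Y$ cannot be omitted from Corollary 3.1.

**Proposition 4.2** *Let $X\ne\{0\}$ be a normed space. Every continuous scalarly coercive function $F:X\to Y$ is zero-coercive iff $P$ is polyhedral.*

*Proof* If $P$ is polyhedral, then $\inf_{\xi\in K}f_\xi$ is a minimum of finitely many zero-coercive functions, and Proposition 2.1(a) applies. Otherwise, take the sequences of Lemma 4.1. Let $h:\mathbb R_+\to P$ be affine between consecutive integers, with $h(0)=0$ and $h(n)=na_n$, and put $F(x):=h(\|x\|)$. For each $\xi\in K$, we have $f_\xi(x)\ge\|x\|$ when $\|x\|$ is large. However, $f_{\xi_n}(x)=0$ when $\|x\|=n$. □

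*Example 4.2* Let $X$ be the space of finitely supported sequences with the $\ell_2$ norm, and let $P$ be nonpolyhedral. With the sequences of Lemma 4.1, put $F(x):=\sum_nx_n^2(a_n+n^{-2}q)$. The partial sums are continuous $P$-convex minorants of $F$, and at each point one of them agrees with $F$. Thus $F\in\Gamma(X)$. It is scalarly coercive because $\inf_n(\xi(a_n)+n^{-2})>0$ for each $\xi\in K$. It is not zero-coercive, since $f_{\xi_n}(ne^n)=1$, although the completion of $X$ contains no copy of $c_0$.

*Example 4.3* Let $X=\ell_2$, $Y=\ell_2\times\mathbb R$, $P=\{(y,t):t\ge\|y\|\}$ and $q=(0,1)$. Put $b_n:=(-(1-n^{-2})e^n,1)\in P$ and
$$F(x):=\sum_nx_n^2b_n-2\Big(\sum_nx_n/n\Big)q.$$
Truncating the first series gives weakly continuous minorants that converge pointwise to $F$. Hence the colevel sets of $F$ are weakly closed, and (C1), (C2) and (C3) all hold, with $\sigma$ the weak topology.

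For $\xi=(w,1)\in K$, the numbers $\xi(b_n)=1-(1-n^{-2})w_n$ are positive and tend to $1$. Thus $f_\xi$ is a strongly convex quadratic function, minimized at $x_n=1/(n\,\xi(b_n))$. For $w=e^n$ we obtain $x_n=n$. So $F$ is scalarly coercive and $\mathrm{WE}(F,X)$ is unbounded.

## 5 Sharp bounds for level sets

Theorem 3.1 bounds the level sets of the scalarizations near a coercive one, but it does not say how large they can be. We now estimate their size.

Let $F:X\to Y$ be continuous and $P$-convex. By subtracting $F(0)$ and rescaling the variable, we may assume that
$$F(0)=0\quad\text{and}\quad\sup_{\mathbb B}g<+\infty.\tag{10}$$
For $\xi\in K$, define
$$r(\xi):=\sup\{\|x\|:f_\xi(x)\le1\},\qquad r^+(\xi):=\inf_{\varepsilon>0}\sup\{r(\eta):\eta\in K,\ \|\eta-\xi\|_q<\varepsilon\}.$$
If $\dim X<\infty$, then the compactness of spheres gives $r^+=r$. In infinite dimensions the radius can jump.

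Recall that $X$ has *cotype* $p\in[2,\infty)$ with constant $C$ if, for all $N$ and all $w^1,\dots,w^N\in X$,
$$\Big(\sum_{j=1}^N\|w^j\|^p\Big)^{1/p}\le\frac{C}{2^N}\sum_{\epsilon\in\{-1,1\}^N}\Big\|\sum_{j=1}^N\epsilon_jw^j\Big\|.$$
For $2\le p<\infty$, the space $\ell_p$ has cotype $p$ (see [15]).

**Theorem 5.1** *Let $2\le p<\infty$.*

(a) *If $X$ has cotype $p$ with constant $C$, then every continuous $P$-convex $F:X\to Y$ satisfying* (10) *fulfills*
$$r^+(\xi)\le1+\big(8C\,r(\xi)\big)^p,\qquad\forall\xi\in K.$$

(b) *Let $X=\ell_p$, let $\dim Y<\infty$ and let $P$ be nonpolyhedral. There exists $\xi\in K$ such that, for each $R\ge1$, some continuous, $P$-convex and zero-coercive $F:X\to Y$ satisfies* (10) *and*
$$r(\xi)\le4R^{1/p},\qquad r^+(\xi)\ge R.$$

*Proof* (a) Let $1\le R<r^+(\xi)$; if there is no such $R$, the result is trivial. Write $f:=f_\xi$. By convexity and $F(0)=0$, there are $\xi_m\in K$ and $x^m\in X$ such that $\|\xi_m-\xi\|_q\to0$, $\|x^m\|=R$ and $f_{\xi_m}(x^m)\le1$. Put $\tau:=1/(2R)$ and $N:=\lfloor R\rfloor$.

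Let $w\in X$ satisfy $f(w)<1$. Then $f((1-\tau)w)<1$. Moreover, $z^m:=(1-\tau)w+\tau x^m$ is the midpoint of $2(1-\tau)w$ and $x^m/R\in\mathbb B$. So $(g(z^m))$ is bounded above by (10), and Lemma 2.1(b) gives
$$\limsup_mf(z^m)=\limsup_mf_{\xi_m}(z^m)\le(1-\tau)f(w)+\tau<1.$$
Therefore we can choose $m_1,\dots,m_N$ inductively so that $f<1$ on each of the finite sets
$$W_0:=\{0\},\qquad W_k:=(1-\tau)W_{k-1}+\{0,\tau x^{m_k}\}\quad(1\le k\le N).$$

The set $W_N$ consists of the sums $\sum_{j\in I}w^j$ with $I\subset\{1,\dots,N\}$, where $w^j:=\tau(1-\tau)^{N-j}x^{m_j}$. We have $\|w^j\|\ge\frac12(1-N\tau)\ge\frac14$. Each signed sum $\sum_j\epsilon_jw^j$ is a difference of two elements of $W_N$, so its norm is at most $2r(\xi)$. The cotype inequality yields $N^{1/p}/4\le2C\,r(\xi)$. Thus $R<N+1\le1+(8C\,r(\xi))^p$, and the bound follows.

(b) Take the sequences of Lemma 4.1. After passing to a subsequence, $\|\xi_n-\xi\|_q\to0$ for some $\xi\in K$. After discarding at most one index, $\xi(a_n)\ge1$ for all $n$. The set $D:=\{z\in\ell_p:\sum_n|z_n|\le R\}$ is closed and convex. Define
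$$F(x):=\sum_n(|x_n|-1)_+\,a_n+\operatorname{dist}(x,D)\,q.$$
The sum is locally finite, so $F$ is continuous and $P$-convex. It satisfies (10), since $F(0)=0$ and $g\le1$ on $\mathbb B$. It is zero-coercive, since $f_\eta(x)\ge\|x\|_p-R$ for all $\eta\in K$. As $f_{\xi_n}(Re^n)=0$, we have $r^+(\xi)\ge R$.

Now let $f_\xi(x)\le1$. Then $\|x\|_\infty\le2$ and, by reflexivity, there is $z\in D$ with $\|x-z\|_p\le1$. Hence $\|z\|_\infty\le3$ and
$$\|z\|_p\le\|z\|_\infty^{1-1/p}\|z\|_1^{1/p}\le3R^{1/p}.$$
Therefore $\|x\|_p\le1+3R^{1/p}\le4R^{1/p}$. □

*Remark 5.1* (a) In $\ell_2$, under (10), a large radius $r$ can jump to order $r^2$ and no further.

(b) In a general reflexive space, $r^+(\xi)$ is finite whenever $r(\xi)$ is, by Theorem 3.1. However, it admits no bound in terms of $r(\xi)$ alone. To see this, let $X$ be the $\ell_2$-sum of the spaces $\ell_k$, $k\ge2$, with projections $\pi_k$. Let $F_k$ be the function of part (b) of the theorem for $p=k$ and $R=2^k$. Then $x\mapsto F_k(\pi_kx)+\|x-\pi_kx\|q$ satisfies (10), $r(\xi)\le9$ and $r^+(\xi)\ge2^k$.

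## 6 Conclusions

For Banach decision spaces and finite dimensional image spaces, we have determined when the zero-coercivity of a convex vector optimization problem follows from that of its linear scalarizations. If the ordering cone is not polyhedral, the only obstruction is a copy of $c_0$ in the case of proper lower semicontinuous functions, and a complemented copy of $c_0$ in the case of finite-valued continuous functions. When the obstruction is present, the set of weak efficient solutions can be unbounded although every scalarization is coercive.

In spaces of cotype $p$ we have bounded the possible growth of the level sets under a perturbation of the weight, and we have shown that the exponent is optimal in $\ell_p$.

Theorem 3.1 holds for arbitrary image spaces, but Example 4.3 shows that the global criterion may fail for infinite dimensional cones, even in Hilbert spaces. The description of the infinite dimensional cones for which it remains valid is not addressed here.
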